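# A RANDOM-WALK SQP METHOD WITH SMOOTHED POLYNOMIAL COMPLEXITY FOR A CLASS OF MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mathematical programs with linear complementarity constraints under three restrictions. The upper-level constraints involve only the upper-level variables and define a polytope. The complementarity matrix is block diagonal with K-matrix blocks. The partial derivatives of the objective have a common sign within each block, which is automatic for a diagonal matrix. In this class it is NP-hard to find even an approximately B-stationary point. We prove that random noise of size σ in the right-hand side removes this difficulty. A randomized SQP method then returns, with high probability, an exactly feasible and ε-strongly stationary point. The number of convex quadratic programs it solves is polynomial in the number of complementarity pairs, 1/ε, 1/σ, the inverse failure probability, and norm and smoothness bounds on the data. No constraint qualification or penalty parameter is used, and the number of upper-level variables is unrestricted. The proof rests on a smoothed polynomial bound for approximate directional stationarity in nonsmooth difference-of-convex programs whose concave term is Lipschitz and randomly translated.

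*2020 Mathematics Subject Classification.* Primary: 90C33, 90C60; Secondary: 90C26, 90C55.

*Key words and phrases.* Linear complementarity constraints, strong stationarity, smoothed analysis, SQP, difference-of-convex programming.

## 1. Introduction

The subject of this paper is the mathematical program with linear complementarity constraints (MPLCC)

$$
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & x\in X=\{x: Cx\le r,\ Ax=b\},\\
& Nx+My-w=q,\\
& 0\le w\perp y\ge 0,
\end{aligned}\tag{P}
$$

where $f:\mathbb R^{n+m}\to\mathbb R$ is continuously differentiable and $X$ is nonempty and bounded. The matrix $M\in\mathbb R^{m\times m}$ is block diagonal. Each block is a K-matrix: its off-diagonal entries are nonpositive and its principal minors are positive. We impose the following *sign condition*.

> At each point of $X\times\mathbb R^m_+$, the derivatives $\partial f/\partial y_i$ belonging to one block are all nonnegative or all nonpositive.

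The sign may depend on the block and on the point. If $M$ is diagonal, every $f$ qualifies. This case contains separable followers, censored regression and smooth functions of one layer of rectified linear units. Larger blocks arise in discretized obstacle problems.

A long-standing aim for MPLCCs is to reach strongly stationary points by solving only convex subproblems, without assuming MPEC-LICQ or nondegeneracy. Liu, Perakis and Sun [14] pursued it by applying SQP to the relaxation of Scholtes [19]. Hao and Liu [10], whose paper is our starting point, replaced the penalty function in that method by a filter. Their convergence theorem asserts strong stationarity of limit points under MPEC-MFCQ. That qualification, however, does not ensure that a strongly stationary point exists; see [18] and Example 4.1.

Other methods aim at B-stationarity. Fukushima and Tseng [8] assume a uniform form of MPEC-LICQ. Leyffer and Munson [13] and Nurkanović and Leyffer [15] use subproblems that themselves have complementarity constraints. Hu, Liu, Zeng and Zhang [11] sample branches at random. Unless NP ⊆ BPP, no method finds B-stationary points in worst-case polynomial time, even for $M=I$ (Proposition 4.2). For bilevel linear programs with a single upper-level variable, a local solution can be found in polynomial time [21].

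It is therefore natural to use the smoothed analysis of Spielman and Teng [20]. We perturb only $q$, so the structure of the matrices is preserved, as in the analysis of the simplex method in [2]. Noise makes an instance generic, but genericity gives no complexity bound. The iterates depend on the noise, and they may be led to the nearly degenerate points among exponentially many branches. For local search in Max-Cut, union bounds over sequences of moves overcome this dependence. They give quasi-polynomial estimates on general graphs [6] and polynomial ones on complete graphs [1].

We change the algorithm instead. It draws a short random walk that *ends* at the given $q$ after a random number of steps, and optimizes while the right-hand side follows this walk. A harmful degeneracy produces an expected decrease of first order in the next step of the walk, while the walk costs nothing on average. Harmful degeneracy is therefore rare along the walk. The iteration treats the last step like any other, so it is also rare at $q$.

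For Gaussian, uniform and other sufficiently spread noise, with unknown mean, we obtain three results. Each holds with high probability.

1. Let $G$ be closed and convex with compact domain, and let $h$ be convex and Lipschitz. An approximately directionally stationary point of $G(x)-h(q-Nx)$ is found with $O(m\sigma^{-2}\varepsilon^{-2})$ convex subproblems. The constant depends on the Lipschitz constant, the initial gap and the failure probability (Theorem 3.3).
2. Let $f(x,y)=f_0(x)+a^Ty$ with $f_0$ convex and each block of $a$ nonnegative or strictly negative. An exact, strongly stationary local minimizer of (P) is found with polynomially many convex programs. The bound involves the reciprocals of the negative coefficients (Theorem 3.5).
3. For nonconvex $f$ with Lipschitz gradient satisfying the sign condition, an exactly feasible $\varepsilon$-strongly stationary point of (P) is found with polynomially many convex quadratic programs (Theorem 3.6).

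We know of no earlier polynomial bound for these tasks. For nonsmooth difference-of-convex programs, the methods of [16] and [7] reach directional stationarity asymptotically, by enumerating or sampling active pieces or by perturbing the linearization point. The polynomial bounds of [23] concern Goldstein stationarity, which allows steep descent directions at the returned point. Stronger notions are intractable in the worst case [12, 22].

Several ingredients are borrowed. The inner step is that of DCA [17], and stopping at a random index is standard in stochastic optimization [9]. Random-walk perturbations were used in [5] to make changes of leader rare in online prediction. The absence of near ties under noise is the theme of [3]. What appears to be new is to run such a walk into the given instance and so obtain a guarantee for that instance.

Norms are Euclidean or spectral. For an index set $I$, $N_I$ consists of the rows of $N$ in $I$, and $M_I$ is the principal submatrix of $M$. The normal cone of $X$ is $\mathcal N_X(x)$. We count exactly solved convex subproblems and assume that Gaussian samples are available.

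Section 2 states the algorithms and Section 3 analyzes them. Section 4 shows what fails without noise and describes the limits of the results.

## 2. The random-walk SQP algorithm

We begin with the solution concept and the noise model.

**Definition 2.1.** Let $z=(x,y)$ be feasible for (P). Its *residual* is

$$
\operatorname{res}(z)=\min\left\|\begin{pmatrix}\nabla_xf(z)-N^T\lambda+\nu\\ \nabla_yf(z)-M^T\lambda-\mu\end{pmatrix}\right\|,
$$

where the minimum is over $\nu\in\mathcal N_X(x)$ and all $\lambda,\mu$ with

$$
\lambda_i=0\ \text{ if } w_i>0,\qquad \mu_i=0\ \text{ if } y_i>0,\qquad \lambda_i,\mu_i\ge0\ \text{ if } y_i=w_i=0. \tag{1}
$$

The point is *$\varepsilon$-strongly stationary* if $\operatorname{res}(z)\le\varepsilon$. It is *$\varepsilon$-B-stationary* if $\nabla f(z)^Td\ge-\varepsilon\|d\|$ for every $d$ tangent to the feasible set at $z$.

Feasibility and the index sets in (1) are exact. Only the gradient equation has a tolerance. Every tangent direction satisfies $\lambda^Td_w+\mu^Td_y-\nu^Td_x\ge0$, where $d_w=Nd_x+Md_y$. Hence $\varepsilon$-strong stationarity implies $\varepsilon$-B-stationarity.

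**Definition 2.2.** A random vector $q$ is *$\sigma$-spread* if

$$
|\mathbb P(q+u\in B)-\mathbb P(q\in B)|\le\|u\|/\sigma
$$

for every vector $u$ and every Borel set $B$.

Examples are a Gaussian vector with any mean and covariance $\sigma^2I$, and a uniform vector on any cube of side $\sigma\sqrt m$.

A K-matrix is a P-matrix, so for every $s$ the system $0\le y\perp My-s\ge0$ has a unique solution $y(s)$. Moreover, every principal submatrix of a K-matrix has a nonnegative inverse [4, Sections 3.3 and 3.11]. The feasible points of (P) are thus

$$
z(x,q)=(x,\,y(q-Nx)),\qquad x\in X .
$$

The next lemma is classical. We include the proof because its dual vectors are needed later.

**Lemma 2.3.** *Let $a\ge0$, $h(s)=a^Ty(s)$ and $V=\{v\ge0: M^Tv\le a\}$. For an index set $\alpha$, let $v^\alpha$ equal $M_\alpha^{-T}a_\alpha$ on $\alpha$ and zero elsewhere. Then*

$$
h(s)=\max_{v\in V}v^Ts=\min\{a^Ty: y\ge0,\ My\ge s\}. \tag{2}
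$$

*With $y=y(s)$ and $w=My-s$,*

$$
\partial h(s)=\{v\in V: v^Tw=0,\ (a-M^Tv)^Ty=0\}. \tag{3}
$$

*This set contains $v^\alpha$ whenever $\{i:y_i>0\}\subseteq\alpha\subseteq\{i:w_i=0\}$. The map $y(\cdot)$ is $\|M^{-1}\|$-Lipschitz.*

*Proof.* We have $v^\alpha\ge0$. The vector $M^Tv^\alpha$ equals $a$ on $\alpha$ and is nonpositive elsewhere, so $v^\alpha\in V$. For every $v\in V$,

$$
a^Ty-v^Ts=(a-M^Tv)^Ty+v^Tw\ge0,
$$

with equality for the stated vectors $v^\alpha$. This gives the first equality in (2) and identifies the maximizers as the set in (3). The second equality is linear programming duality.

Every $v\in V$ satisfies $0\le v\le M^{-T}a$. Taking unit vectors for $a$ gives $|y(s)-y(s')|\le M^{-1}|s-s'|$ componentwise, which proves the last claim. ∎

Both levels of the method use the following construction. A *backward walk* to $q$ with parameters $(T,\eta)$ is generated by drawing $t_*$ uniformly from $\{1,\dots,T\}$ and independent Gaussian vectors $g^1,g^2,\dots$ with mean zero and covariance $\eta^2I$. We then set

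$$
p^0=q-(g^1+\dots+g^{t_*}),\qquad p^t=p^{t-1}+g^t. \tag{4}
$$

Thus $p^{t_*}=q$. The *forward walk*, used only in the analysis, has the same increments and the same $t_*$, but starts at $p^0=q$.

The inner algorithm treats the general problem

$$
\min_x\ \psi(x,q)=G(x)-h(q-Nx), \tag{5}
$$

where $G$ is proper, closed and convex with compact domain, and $h$ is convex and Lipschitz.

**Algorithm 2.4.** The inner algorithm.

**Step 0.** Given $x^0\in\operatorname{dom}G$ and $(T,\eta)$, generate a backward walk to $q$. Set $t=1$.

**Step 1.** Choose $v^t\in\partial h(p^t-Nx^{t-1})$.

**Step 2.** Choose $x^t\in\arg\min_x\{G(x)+(v^t)^TNx\}$.

**Step 3.** If $t=t_*$, return $(x^t,v^t)$. Otherwise increase $t$ by one and go to Step 1.

The choices follow fixed measurable rules that do not use $t_*$. For the function $h$ of Lemma 2.3 we always choose $v^\alpha$ with $\alpha=\{i:y_i>0\}$. The quality of a pair $(x,v)$ is measured by

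$$
\chi(x,v,q)=\max\{\|v'-v\|: v'\in\partial h(q-Nx)\}.
$$

Since this is a maximum, it controls the whole subdifferential.

The outer algorithm linearizes $f$ and keeps the complementarity system exact. Let $(c,a)$ be a gradient of $f$. Let $I$ be the union of the blocks on which $a\ge0$, and let $J$ be the union of the others. By the sign condition, $a_J\le0$. Put

$$
h_I(s_I)=a_I^Ty_I(s_I),\qquad h_J(s_J)=-a_J^Ty_J(s_J). \tag{6}
$$

Both functions are convex by Lemma 2.3, and $a^Ty(s)=h_I(s_I)-h_J(s_J)$.

**Algorithm 2.5.** The random-walk SQP algorithm.

**Step 0.** Given $x^0\in X$ and parameters $\rho,\zeta,S,\ell,T,\eta$, generate a backward walk $q^0,\dots,q^{k_*}=q$ with parameters $(S,\ell)$. Set $k=0$.

**Step 1.** Compute $z^k=z(x^k,q^k)$. If $k=k_*$, return $z^k$.

**Step 2.** Put $(c,a)=\nabla f(z^k)$ and form $I$, $J$ and the functions (6). Define

$$
G_k(x)=c^Tx+\rho\|x-x^k\|^2+h_I(q_I^{k+1}-N_Ix)\quad (x\in X),
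$$

with $G_k=+\infty$ outside $X$, and set

$$
\psi_k(x)=G_k(x)-h_J(q_J^{k+1}-N_Jx).
$$

**Step 3.** Run Algorithm 2.4 on the data $(G_k,h_J,N_J,q_J^{k+1})$, starting from $x^k$ and using fresh random numbers. Call the result $(\hat x,\hat v)$.

**Step 4.** If $\psi_k(\hat x)\le\psi_k(x^k)+\zeta$, set $x^{k+1}=\hat x$. Otherwise set $x^{k+1}=x^k$. Increase $k$ by one and go to Step 1.

By (2), each minimization in Step 3 is the convex quadratic program

$$
\begin{aligned}
\min_{x,\,y_I}\quad & (c+N_J^Tv)^Tx+a_I^Ty_I+\rho\|x-x^k\|^2\\
\text{s.t.}\quad & x\in X,\quad y_I\ge0,\quad N_Ix+M_Iy_I\ge q_I^{k+1}.
\end{aligned}\tag{7}
$$

This program is always solvable, so there is no restoration phase. Each program (7) is accompanied by a bounded number of evaluations of $y(\cdot)$. By (2) with $a>0$, each such evaluation is a linear program. If $J$ is empty, Step 3 is a single minimization of $G_k$ and we put $\chi=0$.

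## 3. Smoothed complexity

We first analyze Algorithm 2.4. In the next three statements, $m$ may be any upper bound on the dimension of $q$. All random numbers drawn by the algorithms are independent of $q$.

**Lemma 3.1.** *Let $q$ be $\sigma$-spread. Consider an event determined by $(t_*,p^0,\dots,p^{t_*})$ and by further independent random numbers. Its probabilities under the backward and forward walks differ by at most $\eta\sqrt{mT}/\sigma$.*

*Proof.* Condition on $t_*$, the increments and the further random numbers. The event then has the form $\{p^0\in B\}$. In the forward walk $p^0=q$. In the backward walk $p^0=q-u$, where $u=g^1+\dots+g^{t_*}$. The conditional probabilities differ by at most $\|u\|/\sigma$, and $\mathbb E\|u\|\le\eta\sqrt{mT}$. ∎

Let $\Lambda>0$ be a Lipschitz constant of $h$, and let $\Delta$ satisfy

$$
\psi(x^0,p)-\min_x\psi(x,p)\le\Delta\qquad\text{for all }p. \tag{8}
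$$

One may take $\Delta=G(x^0)-\min G+\Lambda\|N\|\operatorname{diam}(\operatorname{dom}G)$. The following estimate is the core of the paper.

**Lemma 3.2.** *Fix any vector $q$, run Steps 1–3 of Algorithm 2.4 along the forward walk, and put $D=\eta\sqrt{mT}$. Then*

$$
\mathbb E\,\chi(x^{t_*},v^{t_*},p^{t_*})\le\sqrt{\frac{2\pi m}{T}}\left(\Lambda+\frac{\Delta}{D}\right), \tag{9}
$$

$$
\mathbb E\big(\psi(x^{t_*},p^{t_*})-\psi(x^0,p^{t_*})\big)_+\le2\Lambda D. \tag{10}
$$

*Proof.* Continue the iteration up to $t=T+1$. The resulting sequence is independent of $t_*$. We condition on $p^1$ throughout.

Let $l_t$ be the affine minorant of $h$ with gradient $v^t$ that touches $h$ at $p^t-Nx^{t-1}$. Define

$$
U_t=G(x^t)-l_t(p^t-Nx^t).
$$

The point $x^t$ minimizes $G(x)-l_t(p^t-Nx)$. Therefore

$$
\psi(x^t,p^t)\le U_t\le\psi(x^{t-1},p^t). \tag{11}
$$

Write $\chi_t=\chi(x^t,v^t,p^t)$, and take $v'\in\partial h(p^t-Nx^t)$ with $\|v'-v^t\|=\chi_t$. There are two upper bounds for $\psi(x^t,p^{t+1})$. The minorant $l_t$ gives

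$$
\psi(x^t,p^{t+1})\le U_t-(v^t)^Tg^{t+1}.
$$

The subgradient $v'$ and (11) give

$$
\psi(x^t,p^{t+1})\le\psi(x^t,p^t)-(v')^Tg^{t+1}\le U_t-(v')^Tg^{t+1}.
$$

Using (11) at $t+1$, we obtain

$$
U_{t+1}\le U_t-\max\{(v^t)^Tg^{t+1},\ (v')^Tg^{t+1}\}. \tag{12}
$$

The function $\psi^*(p)=\min_x\psi(x,p)$ is $\Lambda$-Lipschitz. Hence

$$
U_t\ge\psi^*(p^1)-\Lambda\|p^t-p^1\|,\qquad U_1\le\psi^*(p^1)+\Delta. \tag{13}
$$

Together with (12), this shows that each $U_t$ is integrable.

The vectors $v^t$ and $v'$ are determined before $g^{t+1}$ is drawn. If $A_1$ and $A_2$ have mean zero, then $\mathbb E\max\{A_1,A_2\}=\frac12\mathbb E|A_1-A_2|$. The conditional expectation of the maximum in (12) is therefore $\eta\chi_t/\sqrt{2\pi}$. Summing over $t$ and using (13),

$$
\frac{\eta}{\sqrt{2\pi}}\sum_{t=1}^T\mathbb E\chi_t\le U_1-\mathbb EU_{T+1}\le\Delta+\Lambda D .
$$

Since $T\eta=D\sqrt{T/m}$, this is (9).

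For (10), inequalities (11) and (12) give, for $t\le T$,

$$
\psi(x^t,p^t)-\psi(x^0,p^t)\le\Lambda\|p^t-p^1\|-\sum_{j=1}^{t-1}(v^j)^Tg^{j+1}.
$$

The first term has expectation at most $\Lambda D$. The sum is a martingale with second moment at most $T\Lambda^2\eta^2\le\Lambda^2D^2$. This proves (10). ∎

**Theorem 3.3.** *Consider problem (5), with $h$ being $\Lambda$-Lipschitz, $\Delta$ as in (8), and $q$ $\sigma$-spread. Given $\varepsilon>0$, $\gamma\in(0,\infty]$ and $\delta\in(0,1)$, set*

$$
D=\delta\min\Big\{\sigma,\frac{\gamma}{2\Lambda}\Big\},\qquad
T=\left\lceil\frac{2\pi m}{\delta^2\varepsilon^2}\Big(\Lambda+\frac\Delta D\Big)^2\right\rceil,\qquad
\eta=\frac{D}{\sqrt{mT}}. \tag{14}
$$

*Algorithm 2.4 solves at most $T$ convex subproblems. With probability at least $1-3\delta$, over $q$ and the walk, its output $(x,v)$ satisfies*

$$
\chi(x,v,q)\le\varepsilon,\qquad\psi(x,q)\le\psi(x^0,q)+\gamma. \tag{15}
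$$

*When (15) holds, so do the following statements.*

1. *The directional derivatives of $\psi(\cdot,q)$ satisfy $\psi'(x;d)\ge-\varepsilon\|Nd\|$ for all $d$.*
2. *Suppose that $h$ is the support function of a polytope whose vertices are more than $\varepsilon$ apart, and that Step 1 chooses vertices. Then $x$ is a local minimizer of $\psi(\cdot,q)$.*

*Proof.* Regard (15) as a statement about $(x^{t_*},v^{t_*},p^{t_*})$. Under the forward walk, each of its two inequalities fails with probability at most $\delta$, by Lemma 3.2 and Markov's inequality. By Lemma 3.1, passing to the backward walk adds at most $D/\sigma\le\delta$. There $p^{t_*}=q$, which proves (15).

(1) Step 2 gives $G'(x;d)\ge-v^TNd$. Hence

$$
\psi'(x;d)=G'(x;d)+\min_{v'\in\partial h(q-Nx)}(v')^TNd\ge-\chi(x,v,q)\|Nd\|.
$$

(2) The set $\partial h(q-Nx)$ is a face of the polytope. Each of its vertices is within $\varepsilon$ of the vertex $v$, so the face is $\{v\}$. Thus $h(s)=v^Ts$ near $q-Nx$. Near $x$, the function $\psi(\cdot,q)$ differs by a constant from the function that $x$ minimizes in Step 2. ∎

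We return to (P). Fix constants

$$
R\ge\max\{1,\operatorname{diam}X\},\qquad
K\ge\max\{\|M^{-1}\|,\ 1+\|M^{-1}\|\|N\|,\ \|M\|+\|N\|\}.
$$

By Lemma 2.3,

$$
\|z(x,q)-z(x',q')\|\le K\big(\|x-x'\|+\|q-q'\|\big). \tag{16}
$$

The next lemma converts a small value of $\chi$ into strong multipliers.

**Lemma 3.4.** *Let $I$ and $J$ be complementary unions of blocks, with $a_I\ge0$ and $a_J\le0$. Let $x\in X$, $s=q-Nx$ and $z=z(x,q)$. Suppose that*

$$
c-N_I^Tu+N_J^Tv+\nu=0,\qquad u\in\partial h_I(s_I),\quad\nu\in\mathcal N_X(x), \tag{17}
$$

*and that every element of $\partial h_J(s_J)$ is within $\chi$ of $v$. Then*

$$
\operatorname{res}(z)\le\|\nabla f(z)-(c,a)\|+2K\chi .
$$

*Proof.* On $I$, take $\lambda_I=u$ and $\mu_I=a_I-M_I^Tu$. By (3), these vectors satisfy (1).

On $J$, let $\alpha=\{i\in J:y_i>0\}$ and $\beta=\{i\in J:w_i=0\}$. Lemma 2.3, applied to $M_J$ and $-a_J$, gives $v^\alpha,v^\beta\in\partial h_J(s_J)$. Take

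$$
\lambda_J=-v^\alpha,\qquad\mu_J=a_J+M_J^Tv^\beta .
$$

For $i\in J$ we then have $\lambda_i=0$ whenever $y_i=0$, and $\mu_i=0$ whenever $w_i=0$. So (1) also holds on $J$.

By (17),

$$
c-N^T\lambda+\nu=N_J^T(v^\alpha-v).
$$

The vector $a-M^T\lambda-\mu$ is zero on $I$ and equals $M_J^T(v^\alpha-v^\beta)$ on $J$. The norms of these two errors add up to at most $(\|N\|+2\|M\|)\chi\le2K\chi$. ∎

When $f$ is convex in $x$ and linear in $y$, the inner algorithm alone gives an exact answer.

**Theorem 3.5.** *Let $f(x,y)=f_0(x)+a^Ty$, with $f_0$ convex and differentiable. Let $I$ and $J\ne\emptyset$ be complementary unions of blocks with $a_I\ge0$ and $a_J<0$. Put*

$$
\theta=\min_{i\in J}\frac{|a_i|}{M_{ii}},\qquad\Lambda=K\|a\|,\qquad\Delta=\max_Xf_0-\min_Xf_0+\Lambda R .
$$

*Let $q$ be $\sigma$-spread and $\delta\in(0,1)$. Then Algorithm 2.4 finds a strongly stationary local minimizer of (P), with probability at least $1-3\delta$, after at most*

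$$
\left\lceil\frac{8\pi m}{\delta^2\theta^2}\Big(\Lambda+\frac{\Delta}{\delta\sigma}\Big)^2\right\rceil
$$

*convex subproblems. These are linear programs if $f_0$ is linear.*

*Proof.* Take $G(x)=f_0(x)+h_I(q_I-N_Ix)$ on $X$ and $h=h_J$. Use (14) with $\varepsilon=\theta/2$ and $\gamma=\infty$.

The function $G$ depends on $q_I$, but the proof of Theorem 3.3 still applies. Indeed, Lemma 3.2 holds for each fixed $q$ with the same $\Delta$. The proof of Lemma 3.1 applies to the full vector $q$, with shifts supported on $J$.

By (2), $h_J$ is the support function of $V=\{v\ge0:M_J^Tv\le-a_J\}$. If $v\in V$ and $v_i=0$, then $(M_J^Tv)_i\le0<-a_i$. So at most one of the two constraints with index $i$ is active. It follows that the vertices of $V$ are exactly the vectors $v^\alpha$.

For $i\in\alpha$ we have $M_{ii}v_i^\alpha\ge(M_J^Tv^\alpha)_i=|a_i|$, while $v^\alpha_i=0$ for $i\notin\alpha$. Distinct vertices are therefore at least $\theta$ apart.

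By Theorem 3.3(2), with the stated probability $x$ minimizes $f(z(\cdot,q))$ locally on $X$, and $\chi=0$. Thus $z(x,q)$ is a local minimizer of (P). The optimality condition of Step 2 is (17) with $c=\nabla f_0(x)$. Lemma 3.4 then gives $\operatorname{res}(z(x,q))=0$. ∎

For a general objective we use the following hypotheses, where $\delta\in(0,1)$.

**Assumption.**

(1) $M$ is block diagonal with K-matrix blocks, and $f$ satisfies the sign condition.

(2) $q$ is $\sigma$-spread.

(3) There are a set $Q$ with $\mathbb P(q\in Q)\ge1-\delta$ and a convex set $Z$ containing $z(x,q')$ whenever $x\in X$ and $\operatorname{dist}(q',Q)\le1$. On $Z$ we have $\|\nabla f\|\le\Gamma$, and $\nabla f$ is Lipschitz with constant $L>0$.

Part (3) only names constants. It holds for every twice continuously differentiable $f$, with $Q$ and $Z$ sufficiently large balls.

**Theorem 3.6.** *Let the Assumption hold and let $0<\varepsilon\le\Gamma$. Set*

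$$
\rho=2LK^2,\qquad\zeta=\frac{\delta\varepsilon^2}{200LK^2},\qquad S=\left\lceil\frac{4\Gamma KR}{\zeta}\right\rceil,
$$

$$
\omega=\min\Big\{\sigma,\,1,\,\frac{\varepsilon}{4LK^2}\Big\},\qquad\ell=\frac{\delta\omega}{S\sqrt m}.
$$

*Choose $(T,\eta)$ by (14), with $(\sigma,\varepsilon,\gamma,\Lambda,\Delta)$ replaced by $(\ell,\ \varepsilon/(8K),\ \zeta,\ K\Gamma,\ K\Gamma R)$.*

*Then Algorithm 2.5 returns a feasible point of (P) after at most $ST$ convex quadratic programs. With probability at least $1-7\delta$, over $q$ and the random numbers of the algorithm, this point is $\varepsilon$-strongly stationary.*

*The number $ST$ is bounded by a polynomial in $m,K,L,\Gamma,R,1/\varepsilon,1/\sigma$ and $1/\delta$. It does not otherwise depend on $n$ or on the constraints defining $X$.*

*Proof.* The output $z(x^{k_*},q)$ is feasible, and the bound on $ST$ follows from the formulas.

Since $\ell\sqrt{mS}/\sigma\le\delta$, Lemma 3.1 allows us to replace the outer walk by the forward walk at a cost of $\delta$ in probability. We run all $S$ iterations along that walk. The residual of $z^k$ now refers to the instance with right-hand side $q^k$. It remains to show that $\operatorname{res}(z^{k+1})>\varepsilon$ has probability at most $6\delta$, where $k$ is independent of the run and uniform on $\{0,\dots,S-1\}$.

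Put $d^k=x^{k+1}-x^k$ and $\xi_k=\|q^{k+1}-q^k\|$. Let $\mathcal E$ be the event

$$
q^0\in Q\qquad\text{and}\qquad\sum_{k<S}\xi_k\le\omega .
$$

The sum has expectation at most $S\ell\sqrt m=\delta\omega$, so $\mathbb P(\mathcal E)\ge1-2\delta$. On $\mathcal E$, all points $z^k$ lie in $Z$.

*Part A: the inner calls.* Condition on everything up to the computation of $z^k$, and also on $q_I^{k+1}$. Then $J$, $G_k$, $h_J$ and $x^k$ are fixed. The vector $q_J^{k+1}$ is Gaussian with covariance $\ell^2$ times the identity, hence $\ell$-spread.

Suppose that $\operatorname{dist}(q^k,Q)\le1$. This condition is determined by the conditioning, and it holds on $\mathcal E$. Then $\|(c,a)\|\le\Gamma$, so $h_J$ is $K\Gamma$-Lipschitz. By (16), condition (8) holds with $\Delta=K\Gamma R$.

Theorem 3.3 now shows that, except with conditional probability $3\delta$,

$$
x^{k+1}=\hat x\qquad\text{and}\qquad\chi(\hat x,\hat v,q_J^{k+1})\le\frac{\varepsilon}{8K}. \tag{18}
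$$

*Part B: most steps are short.* Work on $\mathcal E$ and put $\tilde z=z(x^k,q^{k+1})$. In both cases of Step 4 we have $\psi_k(x^{k+1})\le\psi_k(x^k)+\zeta$. This inequality reads

$$
\nabla f(z^k)^T(z^{k+1}-\tilde z)\le\zeta-\rho\|d^k\|^2 .
$$

By (16), $\|\tilde z-z^k\|\le K\xi_k$ and $\|z^{k+1}-z^k\|\le K(\|d^k\|+\xi_k)$. The Lipschitz continuity of $\nabla f$ gives

$$
f(z^{k+1})\le f(z^k)-LK^2\|d^k\|^2+\zeta+\Gamma K\xi_k+LK^2\xi_k^2 .
$$

Sum over $k$ and use $f(z^0)-f(z^S)\le\Gamma K(R+\omega)$. Since $\omega\le R$ and $LK^2\omega\le\Gamma$, we get

$$
LK^2\sum_{k<S}\|d^k\|^2\le4\Gamma KR+S\zeta\le2S\zeta .
$$

By the choice of $\zeta$, all but at most $\delta S$ indices satisfy

$$
5LK^2\|d^k\|\le\varepsilon/2. \tag{19}
$$

*Part C: the residual.* The event $\mathcal E$, (18) and (19) hold together with probability at least $1-6\delta$. In that case $x^{k+1}$ minimizes $G_k(x)+\hat v^TN_Jx$. The optimality condition is (17), with $c$ replaced by $c+2\rho d^k$. Lemma 3.4 gives

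$$
\begin{aligned}
\operatorname{res}(z^{k+1})&\le L\|z^{k+1}-z^k\|+2\rho\|d^k\|+\frac\varepsilon4\\
&\le5LK^2\|d^k\|+LK\omega+\frac\varepsilon4\ \le\ \varepsilon .
\end{aligned}
$$

This completes the proof. ∎

For fixed $K,L,\Gamma,R$ and $\delta$, the bound is $O\big(m^2\varepsilon^{-8}(\sigma^{-2}+\varepsilon^{-2})\big)$. We have not tried to optimize the exponents.

The proof also covers smooth functions of arbitrary convex Lipschitz terms. An example is a leader whose objective depends on the optimal values of several linear programs with bounded dual feasible sets.

**Corollary 3.7.** *Split $s$ into blocks $s_1,\dots,s_p$, and replace $y(s)$ by $(h_1(s_1),\dots,h_p(s_p))$, where each $h_j$ is convex and $\kappa$-Lipschitz. Let $K\ge\max\{\kappa,\,1+\kappa\|N\|,\,\|N\|\}$, and let parts (2) and (3) of the Assumption hold.*

*With the parameters of Theorem 3.6, Algorithm 2.5 solves at most $ST$ convex programs. With probability at least $1-7\delta$, it returns $x\in X$ at which $\varphi=f(z(\cdot,q))$ satisfies $\varphi'(x;u)\ge-\varepsilon\|u\|$ for every feasible direction $u$.*

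*Proof.* Here $h_I$ and $h_J$ are the sums of $|a_j|h_j$ over the blocks with $a_j\ge0$ and $a_j<0$, respectively. They are convex and $K\|a\|$-Lipschitz, and (16) holds. Parts A and B are therefore unchanged.

In Part C, let $z'$ be the derivative of $z(\cdot,q^{k+1})$ at $x^{k+1}$ in the direction $u$. Then $\|z'\|\le K\|u\|$, and Theorem 3.3(1) gives

$$
\nabla f(z^k)^Tz'+2\rho(d^k)^Tu\ge-\frac\varepsilon8\|u\| .
$$

Consequently,

$$
\nabla f(z^{k+1})^Tz'\ge-\Big(\frac\varepsilon8+5LK^2\|d^k\|+LK^2\omega\Big)\|u\|\ge-\varepsilon\|u\|. \qquad\blacksquare
$$

## 4. Worst-case instances

We report no numerical experiments. Instead we give two constructions showing that the noise cannot be dropped, even for $M=I$ and a linear objective. The first is a variant of an example in [18].

**Example 4.1.** Let $x=(u,t)$ and consider

$$
\min\ t+\tfrac12u-y\qquad\text{s.t.}\quad-t\le u\le t,\quad t\le1,\quad0\le y\perp w=y-u\ge0 .
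$$

MPEC-MFCQ holds at every feasible point. If $u\ne0$, the variables $(u,t)$ can move freely into the interior of $X$. If $u=0$, the gradients of $y$ and $w$ are independent, and it suffices to move $t$.

On the feasible set, $f=t-|u|/2\ge t/2$ and $\|z\|\le\sqrt3\,t$. At any feasible $z\ne0$ the direction $-z$ is tangent, so $\operatorname{res}(z)\ge1/(2\sqrt3)$. At the origin, the $y$-component of the residual is $-1-\lambda-\mu\le-1$. Hence no feasible point is $\frac14$-strongly stationary.

B-stationary points always exist for (P), because its feasible set is compact. They are nevertheless hard to find. The following reduction uses a standard homogeneity argument; see [22] for related hardness results.

**Proposition 4.2.** *Finding an $\varepsilon$-B-stationary point of (P) is NP-hard for $M=I$, $q=0$, linear $f$, polynomially bounded integer data and $\varepsilon=1/(n+4m)$. The same holds for finding a local minimizer.*

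*Proof.* Take a graph with $n-1$ vertices and $m\ge1$ arbitrarily oriented edges, and an integer $1\le k\le m$. Let $x=(u,t)$ and

$$
X=\{(u,t):|u_i|\le t\le1\ \text{ for all } i\}.
$$

For each edge $ij$, impose $0\le y_{ij}\perp y_{ij}-u_i+u_j\ge0$. Put

$$
f=(2k-1)t-\sum_{ij}(2y_{ij}-u_i+u_j).
$$

On the feasible set, the sum equals $\sum_{ij}|u_i-u_j|$. For fixed $t$, its maximum is $2t$ times the size of a maximum cut. The feasible set is star-shaped about the origin, and $\|z\|\le t\sqrt{n+4m}$ on it.

If every cut has fewer than $k$ edges, then $f\ge t$. The tangent direction $-z$ shows that no $z\ne0$ is $\varepsilon$-B-stationary.

If some cut has at least $k$ edges, there is a feasible point with $t=1$ and $f\le-1$. It is a tangent direction at the origin, so the origin is not $\varepsilon$-B-stationary.

Thus any $\varepsilon$-B-stationary point decides Max-Cut, according to whether it is the origin. Every local minimizer is such a point. ∎

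The results do not cover general matrices $M$, mixed signs within a block, or upper-level constraints involving $y$. The proof needs the coordinates of $q$ moved by the inner walk to enter the model concavely. Without the sign condition, one coordinate can move both a convex and a concave kink, and inequality (12) can fail. Whether a smoothed polynomial bound holds for all MPLCCs with a known feasible point is left open.

## REFERENCES

[1] O. Angel, S. Bubeck, Y. Peres and F. Wei, *Local max-cut in smoothed polynomial time*, Proc. 49th ACM Symposium on Theory of Computing, 2017.

[2] E. Bach, A. E. Black, S. Huiberts and S. Kafer, *Beyond smoothed analysis: Analyzing the simplex method by the book*, arXiv:2510.21613.

[3] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), 855–881.

[4] R. W. Cottle, J.-S. Pang and R. E. Stone, "The Linear Complementarity Problem," Academic Press, Boston, 1992.

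[5] L. Devroye, G. Lugosi and G. Neu, *Prediction by random-walk perturbation*, Proc. 26th Conference on Learning Theory, 2013.

[6] M. Etscheid and H. Röglin, *Smoothed analysis of local search for the maximum-cut problem*, ACM Trans. Algorithms, 13 (2017).

[7] Z. Feng and Y. Yuan, *A perturbed DCA for computing d-stationary points of nonsmooth DC programs*, preprint, 2026.

[8] M. Fukushima and P. Tseng, *An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints*, SIAM J. Optim., 12 (2002), 724–739.

[9] S. Ghadimi and G. Lan, *Stochastic first- and zeroth-order methods for nonconvex stochastic programming*, SIAM J. Optim., 23 (2013), 2341–2368.

[10] C. Hao and X. Liu, *A trust-region filter-SQP method for mathematical programs with linear complementarity constraints*, J. Ind. Manag. Optim., 7 (2011).

[11] Z. Hu, X. Liu, S. Zeng and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888.

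[12] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, J. Mach. Learn. Res., 23 (2022).

[13] S. Leyffer and T. S. Munson, *A globally convergent filter method for MPECs*, preprint, Argonne National Laboratory, 2007.

[14] X.-W. Liu, G. Perakis and J. Sun, *A robust SQP method for mathematical programs with linear complementarity constraints*, Comput. Optim. Appl., 34 (2006), 5–33.

[15] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835.

[16] J.-S. Pang, M. Razaviyayn and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), 95–118.

[17] T. Pham Dinh and H. A. Le Thi, *Convex analysis approach to d.c. programming: Theory, algorithms and applications*, Acta Math. Vietnam., 22 (1997), 289–355.

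[18] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), 1–22.

[19] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), 918–936.

[20] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), 385–463.

[21] N. Sugishita and M. Carvalho, *Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable*, arXiv:2510.21126.

[22] L. Tian and A. M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2025.

[23] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, Proc. 37th International Conference on Machine Learning, 2020.
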